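\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bD}{\bar{D}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\vpred}{v^{\mathrm{pred}}}
\newcommand{\vpost}{v^{\mathrm{post}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ni}{N\setminus\{i\}}

\title{Truthfulness and Collaborative Fairness at Every Equilibrium\\ in Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative machine learning, several sources pool their data and expect to be paid fairly for it. \citet{sim2026} showed that semivalues of the validation log-likelihood give (\textbf{F}) collaborative fairness and (\textbf{T}) truthfulness, provided that each source believes all the others to be truthful. We show that their mechanism also has untruthful equilibria, can make honest sources lose money in expectation, and can pay colluders who own no data. This paper removes the assumption on beliefs in two ways. First, we value data by an unbiased estimate of the log posterior density of the true parameters. Under the resulting Shapley rewards, \emph{every} equilibrium trains the correct model, an honest source secures its fair share whatever strategies the others use, and no group gains by coordinating its strategies. Second, we keep their valuation function and let each source file an optional amendment. Submitting the true training data then becomes dominant, and two rounds of elimination of dominated choices yield exactly their fair rewards. We prove that one round cannot suffice. Lastly, we obtain strict truthfulness under a limited budget and unrelaxed fairness without a validation set.
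\end{abstract}

\section{Introduction}\label{sec:intro}

Collaborative \emph{machine learning} (ML) lets sources such as hospitals train a better model together than any of them could train alone. Since data is costly, a mediator has to reward the sources. The rewards should satisfy (\textbf{F}) \emph{collaborative fairness}: each source is paid for what its data adds to the data of the others \citep{sim2020}. They should also satisfy (\textbf{T}) \emph{truthfulness}: duplicating, withholding or fabricating data should not pay.

The strongest guarantee that we know of is due to \citet{sim2026}. Their \emph{data valuation function} (DVF) is the log-likelihood of a hidden validation set, and their rewards are its semivalues. Their main result is that a source does best by being truthful \emph{if it believes that every other source is truthful}. Truthfulness is thus one equilibrium, and they argue informally that the sources will select it.

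This leaves three gaps, all of which occur in simple models (Prop.~\ref{prop:fail}). The sources can be trapped in an untruthful equilibrium. An honest source can be penalized for another source's lie. Two sources can profit from lies that cancel each other. We therefore ask: \textbf{[I] Can fair rewards ensure that (U) no equilibrium trains an untruthful model, (P) honest sources are protected from the others, and (C) collusion does not pay?} We show that they can, if the validation set is used to score the \emph{posterior of the parameters} instead of the predictions. This requires an unbiased estimate of log-likelihoods. We give one in closed form for linear regression, and construct one for general models when the size of the validation set may be random.

A mediator may have only a fixed validation set that admits no such estimate. This leads to the second question: \textbf{[II] Can the assumption on beliefs be dropped while keeping the DVF, the equilibrium rewards and the other assumptions of \citet{sim2026}?} It can, for every fair semivalue, if each source may send one more dataset. Finally, \citet{sim2026} relax (\textbf{T}) when the budget is limited and relax (\textbf{F}) when there is no validation set. \textbf{[III] Are these relaxations necessary?} We show how to avoid them.

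\begin{table}[t]
\centering
\caption{Guarantees of mechanisms with a validation set. The crosses in the second row are proven in Prop.~\ref{prop:fail}. In the last row, (\textbf{F}) holds at every equilibrium and whenever no amendment is filed. Blank cells mean that no claim is made.}
\label{tab:comparison}
\begin{tabular}{lccccc}
\toprule
 & (\textbf{F}) & (\textbf{T}) & (\textbf{U}) & (\textbf{P}) & (\textbf{C})\\
\midrule
Individual values \citep{zheng2024} & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark\\
\citet{sim2026} & \checkmark & \checkmark & $\times$ & $\times$ & $\times$\\
\textbf{Prop.~\ref{prop:main}} (new DVF) & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
\textbf{Prop.~\ref{prop:amend}} (same DVF, optional amendment) & \checkmark & \checkmark & \checkmark & & \\
\bottomrule
\end{tabular}
\end{table}

Tab.~\ref{tab:comparison} compares the guarantees. This paper contributes by:
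\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Showing how the existing mechanism fails once sources may doubt each other, and proposing a new DVF (Sec.~\ref{sec:dv});
\item Proving (\textbf{F}), (\textbf{T}), (\textbf{U}), (\textbf{P}) and (\textbf{C}) for one mechanism, together with an identity that bounds the error of the trained model by the sources' regrets (Sec.~\ref{sec:one});
\item Implementing the rewards of \citet{sim2026} in two rounds of iterated dominance, and proving that two is optimal (Secs.~\ref{sec:two} and~\ref{sec:imp}); and
\item Handling a limited budget or a missing validation set without relaxing (\textbf{T}) or (\textbf{F}) (Sec.~\ref{sec:other}).
\end{itemize}

\section{Collaborative ML}\label{sec:problem}

We work in the setting of \citet{sim2026}. A mediator and a set $N$ of $n\ge2$ sources want to learn model parameters $\theta$. Source $i$ holds a true dataset $\bD_i$ and submits a dataset $D_i$. Submissions are sealed and simultaneous. For a coalition $C\subseteq N$, we write $D_C\triangleq(D_i)_{i\in C}$, and $D_{-i}\triangleq D_{\Ni}$. The mediator holds a validation set $T$. Their assumptions are as follows, with conditional independence made explicit.
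\begin{enumerate}[label=A\arabic*,leftmargin=*,itemsep=1pt]
\item\label{a1} Everyone agrees on the prior $\pi$ of $\theta$ and on the likelihoods $p(T|\theta)$ and $p(D_i|\theta)$, which may differ between sources. Given $\theta$, the true datasets are independent and follow their likelihoods.
\item\label{a2} Given $\theta$, the hidden set $T$ follows $p(T|\theta)$ and is independent of the true datasets.
\item\label{a3} Each source believes that the others' \emph{submitted} datasets are distributed like their true ones.
\end{enumerate}
Our aim is to remove \ref{a3}. The evidence of a coalition's data and the model trained on it are
\[
p(D_C)\triangleq\int\prod_{i\in C}p(D_i|\theta)\,\pi(\mathrm d\theta),\qquad
\A(D_C)(\mathrm d\theta)\triangleq\frac{\prod_{i\in C}p(D_i|\theta)}{p(D_C)}\,\pi(\mathrm d\theta).
\]
The posterior $\A(D_C)$ gives a predictive density $p_T(\cdot|D_C)$ for the validation set. For $i\notin C$, it also gives a predictive density $p_i(D_i|D_C)=p(D_{C\cup\{i\}})/p(D_C)$ for the data of source $i$. App.~\ref{app:assume} records our measure-theoretic conventions.

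A DVF $v$ defines the game $\nu(C)\triangleq v(D_C)$, with $\nu(\emptyset)=0$. The \emph{contributions} of source $i$ are the numbers $\nu(C\cup\{i\})-\nu(C)$ for $C\subseteq\Ni$. Rewards $(r_i)_{i\in N}$ satisfy (\textbf{F}) if the following hold for each value of $T$.
\begin{enumerate}[label=F\arabic*,start=0,leftmargin=*,itemsep=1pt]
\item\label{f0} \textbf{Uselessness:} $r_i=0$ when all contributions of $i$ are zero.
\item\label{f1} \textbf{Symmetry:} $r_i=r_j$ when $i$ and $j$ contribute equally to each $C\subseteq N\setminus\{i,j\}$.
\item\label{f2} \textbf{Monotonicity:} A change of submissions that lowers no contribution of $i$ does not lower $r_i$.
\item\label{f3} \textbf{Strict Monotonicity:} If such a change raises some contribution of $i$, it raises $r_i$.
\end{enumerate}
A \emph{semivalue} \citep{dubey1981} is $\phi_i[\nu]\triangleq\sum_{C\subseteq\Ni}w_{|C|}[\nu(C\cup\{i\})-\nu(C)]$, with nonnegative weights such that $\sum_{C\subseteq\Ni}w_{|C|}=1$. It is \emph{fair} if $w_0,\dots,w_{n-1}>0$, in which case \ref{f0}--\ref{f3} are immediate.

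\begin{definition}[Truthfulness]\label{def:truth}
The reward $r_i$ is \emph{strictly truthful} if $\E[r_i(\bD_i,D_{-i})-r_i(D_i,D_{-i})\,|\,\bD_i]\ge0$ for every submission $D_i$, with strict inequality when $\A(D_i)\ne\A(\bD_i)$.
\end{definition}

Without \ref{a3}, we must describe what the other sources may do.

\begin{definition}[Equilibrium]\label{def:eq}
A \emph{strategy profile} sets $D_i=\sigma_i(\bD_i,\xi)$, where the shared random seed $\xi$ is independent of $(\theta,\bD_N,T)$. The \emph{regret} of source $i$ for not being truthful is
\[
g_i\triangleq\E[r_i(\bD_i,D_{-i})]-\E[r_i(D_N)].
\]
An \emph{equilibrium} is a profile with integrable rewards in which $g_i\le0$ for all $i$.
\end{definition}

This notion is deliberately broad, which strengthens statements about every equilibrium. It includes all pure and mixed Bayes--Nash equilibria with integrable rewards, as well as the correlated and coarse correlated equilibria generated by $\xi$.

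\section{Data Valuation Functions}\label{sec:dv}

Following \citet{zheng2024}, \citet{sim2026} use the predictive DVF
\[
\vpred(D_C)\triangleq\log p_T(T|D_C)-\log p_T(T).
\]
Their main result states that, under \ref{a1}--\ref{a3}, the semivalues of $\vpred$ are strictly truthful. Their proof of strictness also uses the following condition without listing it.
\begin{enumerate}[label=A\arabic*,start=4,leftmargin=*]
\item\label{a4} (Identifiability) If $\A(D_i)\ne\A(D_i')$, then $p_T(\cdot|D_i)$ and $p_T(\cdot|D_i')$ define different distributions.
\end{enumerate}
Indeed, the expected loss in $\vpred(D_i)$ from misreporting is $\KL(p_T(\cdot|\bD_i)\,\|\,p_T(\cdot|D_i))$. So \ref{a4} merely restates their claim that $\vpred(D_i)$ is strictly truthful. The next result shows what can go wrong without \ref{a3}.

\begin{proposition}\label{prop:fail}
Let the rewards be a fair semivalue of $\vpred$. There are models satisfying \ref{a1}, \ref{a2} and \ref{a4} with the following properties.
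\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For any given $n\ge2$ and weights, there is a Bayes--Nash equilibrium in which two sources flip their labels and $\KL(\A(\bD_N)\|\A(D_N))=\log3$. Either source loses strictly by any deviation that changes its posterior.
\item In the same model, a truthful source facing a flipping source has a negative expected reward.
\item For $n=3$ and the Shapley value, two sources with no data can obtain a total reward that is never negative and is positive with positive probability.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:fail}. In these examples, a lie barely affects the predictions until it is combined with honest data. Errors about the \emph{parameters} behave differently: on average, honest data can only repair them. This suggests the ideal DVF
\[
v^\circ(D_C)\triangleq\log\frac{\mathrm d\A(D_C)}{\mathrm d\pi}(\theta)=\sum_{i\in C}\log p(D_i|\theta)-\log p(D_C).
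\]
The mediator cannot compute $v^\circ$ because it does not know $\theta$. However, $\theta$ enters only through one term per source, and it suffices to estimate these terms without bias.
\begin{enumerate}[label=A\arabic*,start=5,leftmargin=*]
\item\label{a5} (Estimability) The mutual information $\I(\theta;\bD_N)$ is finite. There is a measurable function $u$ such that, for each dataset $D$ that a source can submit, $\E[u(D;T)\,|\,\theta]=\log p(D|\theta)\in\mathbb R$ for $\pi$-almost every $\theta$. The errors $u(\bD_i;T)-\log p(\bD_i|\theta)$ are integrable.
\end{enumerate}
Unlike \ref{a3}, this is a property of the model that the mediator can check. Our DVF is
\begin{equation}\label{eq:dvf}
\vpost(D_C)\triangleq\sum_{i\in C}u(D_i;T)-\log p(D_C).
\end{equation}

\begin{proposition}\label{prop:est}
Assume \ref{a1}, \ref{a2} and $\I(\theta;\bD_N)<\infty$. Then \ref{a5} holds in each of the following cases.
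\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item \textbf{Linear regression.} Datasets are pairs $(X,y)$ with $y\sim\mathcal N(X\theta,\sigma^2I)$ and $\sigma$ known, and the true input matrices are fixed. The validation set is $(X_*,y_*)$ with $X_*$ fixed and of full column rank. With $\hat\theta\triangleq(X_*^\top X_*)^{-1}X_*^\top y_*$, one can take
\[
u((X,y);T)=\log p(y|X,\hat\theta)+\tfrac12\operatorname{tr}\big(X(X_*^\top X_*)^{-1}X^\top\big).
\]
\item \textbf{Finite models.} The variables $\theta$, $T$ and $\bD_N$ take finitely many values, the likelihoods $p(D|\theta)$ are positive, and the distributions of $T$ given the different values of $\theta$ are linearly independent.
\item \textbf{General models.} $T$ consists of points $Z_1,Z_2,\dots$ that are i.i.d.\ given $\theta$, with density $p(z|\theta)$ and law $P_\theta$, and of an independent uniform seed. For each $D$, $\log p(D|\theta)$ is a measurable function of $P_\theta$ and is integrable under $\pi$ and under $\A(D)$. In this case $u(D;T)$ reads a random number of points, whose mean is finite for each $D$.
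\end{enumerate}
\end{proposition}

We prove this in App.~\ref{app:est}. Case (a) needs only as many validation points as there are features, and allows the sources to falsify inputs as well as outputs. Case (b) covers the models of Prop.~\ref{prop:fail}. Case (c) needs no conjugacy and allows redundant parameters, such as neural network weights.

The DVF $\vpost$ measures model performance, since it estimates without bias the gain in log density that the trained model gives to the true parameters. On true data, its mean is the information gain $\I(\theta;\bD_C)$. This is the value that \citet{sim2020} use under the assumption that all sources are truthful.

\section{Fair and Truthful Semivalues at Every Equilibrium}\label{sec:sv}

\subsection{One Submission per Source}\label{sec:one}

By \eqref{eq:dvf}, the semivalues of $\vpost$ have the form
\begin{equation}\label{eq:reward}
r_i(D_N)=u(D_i;T)-\sum_{C\subseteq\Ni}w_{|C|}\log p_i(D_i|D_C).
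\end{equation}
A source is paid for data that is likely under the true parameters but surprising to the other sources. The others enter \eqref{eq:reward} only by predicting $D_i$. By lying, they can only worsen their prediction of an honest dataset, and this \emph{raises} its owner's expected reward.

To state our main result, we define the \emph{fair share} of source $i$ as its semivalue of the information gain, $R_i\triangleq\phi_i[C\mapsto\I(\theta;\bD_C)]\ge0$. We measure the untruthfulness of a strategy profile by
\[
L_C\triangleq\E\,\KL\big(\A(\bD_C)\,\|\,\A(D_C)\big),\qquad
K_i\triangleq\sum_{C\subseteq\Ni}w_{|C|}\,\E\,\KL\big(p_i(\cdot|\bD_C)\,\|\,p_i(\cdot|D_C)\big).
\]
Let $q_c\triangleq\binom{n-1}{c}w_c$ be the total weight of the coalitions of size $c$, with $w_n=q_n=0$. For $1\le c\le n$, set
\[
\lambda_c\triangleq c\,w_{c-1}-(n-c)\,w_c=n\,(q_{c-1}-q_c)\Big/\binom nc .
\]
We call a semivalue \emph{tapered} if $q_c$ is nonincreasing, that is, if all $\lambda_c\ge0$. The Shapley value is tapered, with $\lambda_n=1$ and all other $\lambda_c=0$. The $\mathtt{Beta}(\alpha,1)$ Shapley values \citep{kwon2022} with $\alpha>1$ have $q_c\propto\Gamma(n-1-c+\alpha)/(n-1-c)!$, so all their $\lambda_c$ are positive. These cover every fair semivalue in the experiments of \citet{sim2026}.

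\begin{proposition}[Main result]\label{prop:main}
Assume \ref{a1}, \ref{a2} and \ref{a5}, and let the rewards be a fair semivalue of $\vpost$. They satisfy \ref{f0}--\ref{f3} for all submissions and are strictly truthful under \ref{a3}, so truthfulness is a Bayes--Nash equilibrium. Moreover, without \ref{a3}:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item \textbf{Protection.} Whatever strategies the others use, $\E[r_i(\bD_i,D_{-i})]=R_i+K_i\ge R_i$.
\end{enumerate}
If the semivalue is tapered, the following also hold for all profiles with integrable rewards.
\begin{enumerate}[label=(\alph*),start=2,leftmargin=*,itemsep=2pt]
\item \textbf{Collusion.} If the sources outside a group $G\subseteq N$ are truthful, then
\[
\sum_{i\in G}\E[r_i(D_N)]\le\sum_{i\in G}R_i-\lambda_nL_N .
\]
\item \textbf{Regret identity.}
\begin{equation}\label{eq:identity}
\sum_{i\in N}g_i=\sum_{\emptyset\ne C\subseteq N}\lambda_{|C|}L_C+\sum_{i\in N}K_i .
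\end{equation}
\item \textbf{Every equilibrium.} In every equilibrium, $\A(D_N)=\A(\bD_N)$ almost surely and $\E[r_i(D_N)]=R_i$ for all $i$. In addition, $\A(D_j)=\A(\bD_j)$ almost surely if $\lambda_1>0$, or if the distribution $p_i(\cdot|D_j)$ determines $\A(D_j)$ for some $i\ne j$.
\end{enumerate}
\end{proposition}

We prove Prop.~\ref{prop:main} in App.~\ref{app:main}. Its opening claim is the conclusion of \citet{sim2026}, now for $\vpost$. Each of (a), (b) and (d) fails for their mechanism by Prop.~\ref{prop:fail}. The idea behind (d) is that each source can secure $R_i$ by itself, while the expected total reward reaches $\sum_iR_i$ only if the trained model is correct. \textbf{Hence, whenever the model is wrong with positive probability, some source gains by switching to the truth on its own.}

\medskip\noindent\emph{Remark on approximate equilibria.} For the Shapley value, \eqref{eq:identity} gives
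\[
\E\,\KL\big(\A(\bD_N)\,\|\,\A(D_N)\big)\le\sum_{i\in N}g_i ,
\]
with no constant that depends on the model. By the data processing inequality, the same bound holds for the expected loss in validation log-likelihood. If the collaboration is repeated on independent tasks, we can take $\xi$ to be the history. Sources whose average expected regrets tend to zero then drive the average model error to zero.

\medskip\noindent\emph{Remark on biased estimates.} Suppose that $u$ has bias at most $\eta$, uniformly in $D$ and $\theta$. Each expected reward is then within $\eta$ of its value under $v^\circ$, which is the case $T=\theta$ of Prop.~\ref{prop:main}. Thus $\lambda_nL_N\le\sum_ig_i+2n\eta$.

\subsection{An Optional Amendment}\label{sec:two}

We now answer \textbf{[II]}, using $\vpred$ and dropping \ref{a5}. A source that distrusts the others is tempted to distort its data so as to offset their errors. We give it a separate channel for doing so. Along with $D_i$, source $i$ may file an \emph{amendment} $\tD_i$, which equals $D_i$ by default. The mediator trains the model on $D_N$ alone and pays
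\begin{equation}\label{eq:amend}
r_i\triangleq w_0\,\vpred(D_i)+\sum_{\emptyset\ne C\subseteq\Ni}w_{|C|}\big[\vpred(\tD_i,D_C)-\vpred(D_C)\big].
\end{equation}
An amendment affects no other source. A source that files none is paid exactly as in \citet{sim2026}.

\begin{proposition}\label{prop:amend}
Assume \ref{a1}, \ref{a2} and \ref{a4}, and use \eqref{eq:amend} with the weights of any fair semivalue.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Fix any amendment $\tD_i$ and any belief of source $i$ about the others' messages. Replacing $D_i$ by $\bD_i$ changes $r_i$ by an amount whose mean given $\bD_i$ is $w_0\,\KL(p_T(\cdot|\bD_i)\,\|\,p_T(\cdot|D_i))$. Hence every message with $\A(D_i)\ne\A(\bD_i)$ is strictly dominated.
\item Suppose that the other sources avoid these dominated messages. Then $(\bD_i,\bD_i)$ is a best response, and every best response gives $r_i=\phi_i[C\mapsto\vpred(\bD_C)]$ almost surely.
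\end{enumerate}
Consequently, truthfulness is a Bayes--Nash equilibrium. In every Bayes--Nash equilibrium, and under all strategies that survive two rounds of elimination of strictly dominated messages, all posteriors $\A(D_C)$ and all rewards almost surely equal those of the true datasets.
\end{proposition}

The proof is in App.~\ref{app:amend}. \textbf{Thus, the outcome that \citet{sim2026} obtain by assuming \ref{a3} follows from the sources being rational and knowing that the others are rational.} Part (a) does not even need this knowledge, and it holds when the other sources pool their data. Some form of \ref{a4} is necessary for any such result (App.~\ref{app:fail}).

\subsection{Two Rounds Are Optimal}\label{sec:imp}

Could some other fair reward, perhaps a nonlinear one, make truthfulness dominant outright? We show that this fails even with perfect validation. Let $\theta$ be uniform on $\{0,1\}$, let $T=\theta$, and let $\bD_i\sim\mathcal N(\theta-\frac12,1)$. Submissions are real numbers, and the posterior log-odds of a coalition are $x=\sum_{i\in C}D_i$. A DVF that depends only on the trained model and on $T=t$ is therefore a real function $v(x,t)$ with $v(0,t)=0$.

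\begin{proposition}\label{prop:imp}
In this model, suppose that real-valued rewards $r_i(D_N,T)$ satisfy \ref{f2} and \ref{f3} for $v$. Suppose also that truthful submission is optimal for source $1$, for every value of $\bD_1$, against all strategies of the others. Then $v(x+z,t)=v(x,t)+v(z,t)$ for all $x,z,t$. In particular, $v$ is not a strictly proper score of the posterior, so it is neither $\vpred$ nor $\vpost$.
\end{proposition}

We prove this in App.~\ref{app:imp}, with no smoothness assumption. An additive DVF never treats data as redundant, which defeats the purpose of (\textbf{F}). Richer messages do not help. If every source had a dominant strategy, the mediator could play these strategies on the sources' behalf, and would obtain a one-submission rule with the same rewards in which truthfulness is dominant. So the two rounds in Prop.~\ref{prop:amend} cannot in general be reduced to one.

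\section{Other Incentives or Constraints}\label{sec:other}

\subsection{Limited Budget}

Suppose that no reward may exceed $B>0$. \citet{sim2026} pay $\min(\phi_i/a,B)$ for a constant $a>0$ and give up strictness. In fact, this cap can destroy even weak truthfulness. Consider the model of Sec.~\ref{sec:imp}, but let only source $1$ have data. If its posterior probability $s$ of $\theta=1$ satisfies $\log(2s)>aB$, it can submit data with posterior $e^{aB}/2<s$. This earns the same when $\theta=1$ and more when $\theta=0$.

The remedy is to bound the score instead of the reward. Let $E_1,E_2,\dots$ enumerate a countable algebra that generates the events about $T$. Define a Brier-type score and its DVF by
\[
S(P,t)\triangleq-\sum_{k\ge1}2^{-k}\big(P(E_k)-\one\{t\in E_k\}\big)^2,\qquad
v^B(D_C)\triangleq B\big[S(p_T(\cdot|D_C),T)-S(p_T,T)\big].
\]

\begin{proposition}\label{prop:budget}
With $v^B$ in place of $\vpred$, the rewards \eqref{eq:amend} satisfy $|r_i|\le B$ for all messages. Prop.~\ref{prop:amend} still holds, with $\KL(P\|Q)$ replaced by $B\sum_k2^{-k}(P(E_k)-Q(E_k))^2$.
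\end{proposition}

\subsection{Removing the Validation Set}

Without a validation set, \citet{sim2026} pay different sources from different games and weaken \ref{f1}. Their obstacle is that source $i$, when it acts as a validator, can change the values of coalitions that exclude it. The additive form of \eqref{eq:dvf} removes this obstacle, because the terms through which $i$ validates the others cancel from its own contributions.

\begin{proposition}\label{prop:noval}
Assume \ref{a1} and \ref{a3}. Suppose that, for each source $i$, \ref{a5} holds for its datasets with $\bD_{-i}$ in place of $T$ and with an estimator $u_i$. Pay a fair semivalue of the single game
\[
\nu(C)\triangleq\sum_{j\in C}u_j(D_j;D_{-j})-\log p(D_C).
\]
The rewards satisfy \ref{f0}--\ref{f3} for $\nu$ and are strictly truthful. On true data, $\E[\nu(C)]=\I(\theta;\bD_C)$ and $\E[r_i]=R_i$.
\end{proposition}

Thus, each source expects the same reward as it would with a validation set. For linear regression, Prop.~\ref{prop:est}(a) supplies $u_i$ whenever the stacked true inputs of the other sources have full column rank. We set $u_i=0$ if their submitted inputs do not. Both results of this section are proven in App.~\ref{app:other}.

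\section{Related Works}\label{sec:related}

\textbf{Fair and Truthful Data Valuation.} \citet{sim2020} reward information gain fairly but take truthfulness for granted. \citet{chen2020} and \citet{zheng2024} obtain truthfulness without (\textbf{F}). \citet{sim2026} obtain both under \ref{a3}. Earlier, \citet[Prop.~4]{conitzer2009} proved the weak form of this guarantee for the Shapley value of any proper scoring rule, in a model of prediction markets. \citet{zheng2025} characterize incentive compatible linear valuations, assuming that each source considers its true data best for every coalition. These works on fair rewards do not exclude untruthful equilibria.

\medskip\noindent\textbf{Excluding Untruthful Equilibria.} Two works are closest to Prop.~\ref{prop:main}. \citet{safronov2018} designs transfers under which truthfulness secures each agent's ex ante payoff, and deduces that collusion fails and that all equilibria are efficient. We borrow this pattern of argument. He assumes independent private values, whereas our datasets are correlated and our payments must satisfy \ref{f0}--\ref{f3}. \citet{chen2010} show that bluffing does not pay in sequential logarithmic prediction markets when the signals are independent given the observed outcome, and that it can pay otherwise. Prop.~\ref{prop:main}(a) rests on the same property of the logarithmic score. Our datasets are independent given the unobserved $\theta$ but generally not given $T$, which is why a new DVF is needed.

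The two-step structure of Prop.~\ref{prop:amend}, where one report is pinned down first and anchors the next, follows an idea of \citet{abreu1992}. The proof of Prop.~\ref{prop:imp} is in the spirit of the uniqueness of Groves payments \citep{holmstrom1979}. Parity examples like that of Prop.~\ref{prop:fail} are familiar from prediction markets \citep{conitzer2009}.

\medskip\noindent\textbf{Estimated Scores.} The reward \eqref{eq:reward} resembles the ``surprisingly common'' score of \citet{prelec2004}. Unbiased estimates of scores are used by \citet{liu2023}, and estimators with a random sample size are studied for peer prediction by \citet{aznag2026}. Prop.~\ref{prop:est}(c) applies the debiasing method of \citet{rhee2015}.

\section{Conclusion}

Fair rewards can elicit true data from sources that do not trust each other. Scoring the posterior makes every equilibrium train the correct model, protects honest sources and deters collusion. An optional amendment removes \ref{a3} from the result of \citet{sim2026} without changing their DVF, using the fewest possible rounds of dominance. App.~\ref{app:limits} states what these results do not cover.

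\appendix

\section{Assumptions and Background}\label{app:assume}

All spaces are standard Borel, and all likelihoods and strategies are jointly measurable. The likelihood $p(D_i|\theta)$ is defined for every dataset that source $i$ can submit. It is the density of $\bD_i$ given $\theta$ with respect to a $\sigma$-finite measure. This measure need not charge every submittable dataset, so sources may submit subsets, duplicates or fabricated inputs. We assume that $0<p(D_C)<\infty$ and that the DVF in use is finite, so that the rewards are defined. Def.~\ref{def:truth} refers to submissions for which the expectation exists. We set $0\cdot\infty=0$.

We use Gibbs' inequality in the following form.

\begin{lemma}\label{lem:gibbs}
Let $X$ have conditional density $f$ given a $\sigma$-field $\mathcal G$, and let $f'$ be a $\mathcal G$-measurable probability density with respect to the same measure. Then $Y\triangleq\log(f(X)/f'(X))$ has an integrable negative part, and $\E[Y]=\E\,\KL(f\|f')\in[0,\infty]$. If $\E[Y]=0$, then almost surely the two distributions coincide and $Y=0$.
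\end{lemma}

\begin{proof}
We have $\E[e^{-Y}|\mathcal G]=\int_{f>0}f'\le1$ and $\max(-Y,0)\le e^{-Y}$, so the negative part is integrable. Also $\E[Y|\mathcal G]=\KL(f\|f')$, which is nonnegative and vanishes only if $f=f'$ almost everywhere.
\end{proof}

For a strategy profile, let $\mathcal G_C$ be generated by $(\bD_C,\xi)$. Then $D_C$ is $\mathcal G_C$-measurable. By \ref{a1}, \ref{a2} and the independence of $\xi$, conditionally on $\mathcal G_C$,
\begin{equation}\label{eq:cond}
\theta\sim\A(\bD_C),\qquad T\sim p_T(\cdot|\bD_C),\qquad \bD_i\sim p_i(\cdot|\bD_C)\quad(i\notin C).
\end{equation}

\section{Data Valuation Functions}

\subsection{Proof of Prop.~\ref{prop:fail}}\label{app:fail}

\textbf{The model.} Let $\theta=(\theta_1,\theta_2)$ be uniform on $\{\pm1\}^2$. A \emph{label} for $\theta_k$ equals $\theta_k$ with probability $3/4$ and $-\theta_k$ otherwise. A dataset is a finite list of conditionally independent labels. Every posterior is a product distribution, and its means $m_1,m_2$ lie in
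\[
\mathcal M\triangleq\{(3^k-1)/(3^k+1):k\in\mathbb Z\}=\{0,\pm\tfrac12,\pm\tfrac45,\dots\}.
\]
Fix $0<\varepsilon<1/2$. The validation set is one point. Its input $J$ is independent of $\theta$ and equals $1,2,3$ with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$. Its output is $\theta_1,\theta_2,\theta_1\theta_2$, respectively. A coalition with posterior means $m_1,m_2$ has value
\begin{equation}\label{eq:exvalue}
\one\{J=1\}\log(1+\theta_1m_1)+\one\{J=2\}\log(1+\theta_2m_2)+\one\{J=3\}\log(1+\theta_1\theta_2m_1m_2).
\end{equation}
Each of $1,\theta_1,\theta_2,\theta_1\theta_2$ is the conditional mean of a function of $T$, and together they span all functions of $\theta$. So the four distributions of $T$ are linearly independent. This gives \ref{a4} and the hypothesis of Prop.~\ref{prop:est}(b).

\medskip\noindent\textbf{Part (a).} For $i=1,2$, source $i$ holds one label $\bD_i$ for $\theta_i$ and may submit any list of labels for $\theta_i$. All other sources can only submit the empty dataset. Let $\beta>0$ be the sum of $w_{|C|}$ over all $C\subseteq N\setminus\{1\}$ that contain $2$. By \eqref{eq:exvalue},
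\[
r_1=\one\{J=1\}\log(1+\theta_1m_1)+\beta\,\one\{J=3\}\log(1+\theta_1\theta_2m_1m_2).
\]
Let source $2$ flip its label, so that $m_2=-\bD_2/2$. Write $m_1=-m\bD_1$ with $m\in\mathcal M$. Flipping is $m=1/2$ and truthfulness is $m=-1/2$. Given $\bD_1$, the signs $\theta_1\bD_1$ and $\theta_2\bD_2$ are independent and each equals $1$ with probability $3/4$. Their product thus equals $1$ with probability $5/8$. Hence $\E[r_1|\bD_1]=\varepsilon F(m)+\beta(1-2\varepsilon)H(m)$, where
\[
F(m)\triangleq\tfrac34\log(1-m)+\tfrac14\log(1+m),\qquad
H(m)\triangleq\tfrac58\log(1+\tfrac m2)+\tfrac38\log(1-\tfrac m2).
\]
The function $H$ is strictly concave and $H'(1/2)=0$. So $\gamma\triangleq H(1/2)-\max\{H(0),H(4/5)\}$ is positive, and $H(m)\le H(1/2)-\gamma$ for all $m\in\mathcal M\setminus\{1/2\}$. Also $F\le\log2$ and $F(1/2)\ge-\log2$. Choose $\varepsilon$ so small that
\[
2\varepsilon\log2<\beta(1-2\varepsilon)\gamma .
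\]
Then $m=1/2$ is the unique best response in $\mathcal M$. The same holds for source $2$ by symmetry. In this equilibrium, each coordinate contributes $\frac34\log3+\frac14\log\frac13=\frac12\log3$ to $\KL(\A(\bD_N)\|\A(D_N))$.

\medskip\noindent\textbf{Part (b).} Concavity and $H(0)=0$ give $H(-1/2)\le-H(1/2)\le-\gamma$. So a truthful source $1$ expects at most $\varepsilon\log2-\beta(1-2\varepsilon)\gamma<0$.

\medskip\noindent\textbf{Part (c).} Let source $1$ be as above and truthful. Sources $2$ and $3$ have empty true datasets, but submit the labels $+1$ and $-1$ for $\theta_2$. These cancel in any coalition that contains both, so $\nu(N)=\nu(\{1\})$. The Shapley weights of $\{2\}$ and $\{3\}$ are $1/6$ each. By \eqref{eq:exvalue},
\[
r_1=\nu(\{1\})+\tfrac16\one\{J=3\}\big[\log\tfrac54+\log\tfrac34\big].
\]
The Shapley values sum to $\nu(N)$, so $r_2+r_3=\frac16\one\{J=3\}\log\frac{16}{15}$. \qed

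\medskip\noindent\emph{Remark on \ref{a4}.} Take $\varepsilon=0$ in part (a). Then $(-\bD_1,-\bD_2,T)$ has the same law as $(\bD_1,\bD_2,T)$. In any mechanism whose rewards depend only on the messages and $T$, a Bayes--Nash equilibrium therefore remains one when both sources act as if their labels were flipped. So (\textbf{U}) is impossible without some identifiability.

\subsection{Proof of Prop.~\ref{prop:est}}\label{app:est}

\textbf{Part (a).} Given $\theta$, we have $\hat\theta\sim\mathcal N(\theta,\sigma^2(X_*^\top X_*)^{-1})$. For any fixed $(X,y)$,
\[
\E\big[\|y-X\hat\theta\|^2\,\big|\,\theta\big]=\|y-X\theta\|^2+\sigma^2\operatorname{tr}\big(X(X_*^\top X_*)^{-1}X^\top\big).
\]
Multiplying by $-1/(2\sigma^2)$ shows that $u$ is unbiased. On a true dataset, the error of $u$ is a quadratic polynomial in the Gaussian vectors $y-X\theta$ and $\hat\theta-\theta$, so it is integrable.

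\medskip\noindent\textbf{Part (b).} By linear independence, for each parameter value $\vartheta$ there is a function $h_\vartheta$ with $\E[h_\vartheta(T)|\theta]=\one\{\theta=\vartheta\}$. Take $u(D;T)=\sum_\vartheta h_\vartheta(T)\log p(D|\vartheta)$. On true data, the error takes finitely many values.

\medskip\noindent\textbf{Part (c).} Fix $D$, and write $\ell(\theta)\triangleq\log p(D|\theta)$ and $\pi_D\triangleq(\pi+\A(D))/2$. Let $Q$ be the law under which $\theta\sim\pi_D$ and, given $\theta$, the $Z_k$ are i.i.d.\ from $P_\theta$. Apply the strong law of large numbers to each set of a countable generating algebra. This shows that $P_\theta$, and hence $\ell(\theta)$, is $Q$-almost surely a measurable function of $(Z_k)_{k\ge1}$. By L\'evy's martingale convergence theorem,
\[
M_m\triangleq\E_Q[\ell(\theta)\,|\,Z_1,\dots,Z_m]\longrightarrow\ell(\theta)\quad\text{in }L^1(Q).
\]
For $k\ge0$, let $m_k$ be the least $m$ with $\E_Q|M_m-\ell(\theta)|\le2^{-k}$. This sequence is nondecreasing. Bayes' formula makes $M_m$ jointly measurable in $D$ and $Z_1,\dots,Z_m$, so $m_k$ is measurable in $D$.

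Use the seed to draw a level $\kappa\ge1$ with probabilities $\rho_k\propto2^{-k}/(1+m_k)$, and set
\[
u(D;T)\triangleq M_{m_0}+(M_{m_\kappa}-M_{m_{\kappa-1}})/\rho_\kappa .
\]
This reads $m_\kappa$ points, and $\sum_k\rho_km_k<\infty$.

Let $b_k(\theta)\triangleq\E[\,|M_{m_k}-\ell(\theta)|\mid\theta]$ and $b\triangleq\sum_{k\ge0}b_k$. Then $\int b\,\mathrm d\pi_D\le2$. Hence $b<\infty$ for $\pi$-almost every $\theta$, and $\int b\,\mathrm d\A(D)\le4$. Averaging over $\kappa$ gives
\[
\E[\,|u(D;T)-\ell(\theta)|\mid\theta]\le b_0+\sum_{k\ge1}(b_k+b_{k-1})=2b(\theta).
\]
Where $b(\theta)<\infty$, the series for the mean converges absolutely and telescopes, so
\[
\E[u(D;T)|\theta]=\lim_{k\to\infty}\E[M_{m_k}|\theta]=\ell(\theta).
\]
Finally, given $\bD_i=D$, we have $\theta\sim\A(D)$, and the law of $T$ given $\theta$ is unchanged. So the error on true data has mean absolute value at most $8$. \qed

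\section{Truthful Semivalues}

\subsection{Proof of Prop.~\ref{prop:main}}\label{app:main}

The conditions \ref{f0}--\ref{f3} hold because the rewards are a fair semivalue.

\medskip\noindent\textbf{Step 1: Reduction to $v^\circ$.} Fix a strategy profile and condition on $(\bD_N,\xi)$. The submissions are then fixed. The law $\A(\bD_N)$ of $\theta$ is absolutely continuous with respect to $\pi$, so the exceptional sets in \ref{a5} have probability zero. Since $T$ is independent of $(\bD_N,\xi)$ given $\theta$,
\begin{equation}\label{eq:ideal}
\E[\vpost(D_C)\,|\,\theta,\bD_N,\xi]=v^\circ(D_C)\quad\text{almost surely}.
\end{equation}
By Lemma~\ref{lem:gibbs}, $v^\circ(\bD_C)$ has an integrable negative part and mean $\I(\theta;\bD_C)\le\I(\theta;\bD_N)<\infty$. By \ref{a5} and \eqref{eq:ideal}, $\vpost(\bD_C)$ is integrable with the same mean. So $r_i(\bD_N)$ is integrable and $\E[r_i(\bD_N)]=R_i$.

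\medskip\noindent\textbf{Step 2: Strict truthfulness under \ref{a3}.} Condition on $\bD_i$ throughout this step and fix $D_i$. By \ref{a3}, we may take $D_{-i}=\bD_{-i}$. Then $r_i(\bD_N)-r_i(D_i,\bD_{-i})=\Delta+e$, where
\begin{align*}
\Delta&\triangleq\sum_{C\subseteq\Ni}w_{|C|}\big[v^\circ(\bD_i,\bD_C)-v^\circ(D_i,\bD_C)\big],\\
e&\triangleq\big[u(\bD_i;T)-\log p(\bD_i|\theta)\big]-\big[u(D_i;T)-\log p(D_i|\theta)\big].
\end{align*}
Since $T$ is independent of $\bD_i$ given $\theta$, the term $e$ has conditional mean zero given $\theta$. By Lemma~\ref{lem:gibbs} with $X=\theta$, the term $\Delta$ has an integrable negative part. Conditioning first on $\theta$, we find that the expected difference in rewards equals
\[
\E[\Delta|\bD_i]=\sum_{C\subseteq\Ni}w_{|C|}\,\E\big[\KL\big(\A(\bD_i,\bD_C)\|\A(D_i,\bD_C)\big)\,\big|\,\bD_i\big]\ge w_0\,\KL\big(\A(\bD_i)\|\A(D_i)\big).
\]
This is nonnegative, and it is positive when the two posteriors differ.

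\medskip\noindent\textbf{Step 3: Part (a).} By \eqref{eq:reward}, the terms $u(\bD_i;T)$ cancel in
\[
r_i(\bD_i,D_{-i})-r_i(\bD_N)=\sum_{C\subseteq\Ni}w_{|C|}\log\frac{p_i(\bD_i|\bD_C)}{p_i(\bD_i|D_C)} .
\]
Apply Lemma~\ref{lem:gibbs} to each term with $X=\bD_i$ and $\mathcal G=\mathcal G_C$, using \eqref{eq:cond}. The right side has mean $K_i$. Together with Step 1, this proves (a).

\medskip\noindent\textbf{Step 4: The total reward.} Let $|C|=c\ge1$. In $\sum_i\phi_i[\nu]$, the value $\nu(C)$ has coefficient $w_{c-1}$ for each of the $c$ members of $C$, and coefficient $-w_c$ for each of the $n-c$ other sources. So $\sum_i\phi_i[\nu]=\sum_{C\ne\emptyset}\lambda_{|C|}\nu(C)$.

The variable $\sum_i[r_i(\bD_N)-r_i(D_N)]$ is integrable. By \eqref{eq:ideal}, its conditional mean given $(\theta,\bD_N,\xi)$ is
\[
\sum_{C\ne\emptyset}\lambda_{|C|}\big[v^\circ(\bD_C)-v^\circ(D_C)\big].
\]
By Lemma~\ref{lem:gibbs} with $X=\theta$ and $\mathcal G=\mathcal G_C$, each bracket has an integrable negative part and mean $L_C$. Since all $\lambda_c\ge0$, we may take expectations term by term:
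\begin{equation}\label{eq:total}
\sum_{i\in N}\E[r_i(D_N)]=\sum_{i\in N}R_i-\sum_{C\ne\emptyset}\lambda_{|C|}L_C .
\end{equation}

\medskip\noindent\textbf{Step 5: Parts (b)--(d).} For (b), part (a) gives $\E[r_i(D_N)]\ge R_i$ for each $i\notin G$. Subtract these inequalities from \eqref{eq:total}, and drop the terms with $C\ne N$. For (c), sum (a) over $i$ and subtract \eqref{eq:total}.

For (d), the left side of \eqref{eq:identity} is at most zero in an equilibrium, while every term on the right is nonnegative. So every term on the right vanishes, and every $g_i=0$. Since $\lambda_n=nw_{n-1}>0$, we get $L_N=0$, that is, $\A(D_N)=\A(\bD_N)$ almost surely. Also $\E[r_i(D_N)]=R_i+K_i-g_i=R_i$. If $\lambda_1>0$, then $L_{\{j\}}=0$. Finally, for $i\ne j$, the facts $K_i=0$ and $w_1>0$ show that $p_i(\cdot|D_j)$ and $p_i(\cdot|\bD_j)$ almost surely define the same distribution. This gives the last claim. \qed

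\subsection{Proof of Prop.~\ref{prop:amend}}\label{app:amend}

\textbf{Part (a).} The dataset $D_i$ occurs in \eqref{eq:amend} only in the first term. Replacing it by $\bD_i$ changes $r_i$ by $w_0\log\big(p_T(T|\bD_i)/p_T(T|D_i)\big)$, whatever the other messages are. Lemma~\ref{lem:gibbs} gives the stated mean. By \ref{a4}, it is positive when $\A(D_i)\ne\A(\bD_i)$.

\medskip\noindent\textbf{Part (b).} For $j\ne i$, we have $\A(D_j)=\A(\bD_j)$. So the likelihoods of $D_j$ and $\bD_j$ are proportional $\pi$-almost everywhere, and replacing $D_j$ by $\bD_j$ changes the posterior of no coalition. Write $\bar\phi_i\triangleq\phi_i[C\mapsto\vpred(\bD_C)]$. For any message $(D_i,\tD_i)$,
\[
\bar\phi_i-r_i=w_0\big[\vpred(\bD_i)-\vpred(D_i)\big]+\sum_{\emptyset\ne C\subseteq\Ni}w_{|C|}\big[\vpred(\bD_i,\bD_C)-\vpred(\tD_i,\bD_C)\big].
\]
By Lemma~\ref{lem:gibbs} with $X=T$, each bracket has a nonnegative mean given $\bD_i$, and it vanishes almost surely if this mean is zero. The message $(\bD_i,\bD_i)$ earns exactly $\bar\phi_i$. So any other message either earns $\bar\phi_i$ almost surely or is strictly worse. This proves (b).

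The right side above does not depend on which of the remaining messages the others use. So the second round of elimination removes every message that does not earn $\bar\phi_i$ almost surely. In a Bayes--Nash equilibrium, the messages in (a) have probability zero and each source best responds, so (b) applies there too. \qed

\subsection{Proof of Prop.~\ref{prop:imp}}\label{app:imp}

Index a submission $x$ of source $1$ by its posterior $s=1/(1+e^{-x})\in(0,1)$. Call a pair $h=(h_0,h_1)$ of real functions on $(0,1)$ \emph{proper} if, for every $s$, the map $s'\mapsto s\,h_1(s')+(1-s)h_0(s')$ is maximized at $s'=s$.

\medskip\noindent\textbf{Step 1: Increments of proper pairs.} For $s<s'$, write $\delta h_t\triangleq h_t(s')-h_t(s)$, and use $\delta$ in the same way for other functions. Properness at $s$ and at $s'$ gives
\[
s\,\delta h_1+(1-s)\,\delta h_0\le0\le s'\,\delta h_1+(1-s')\,\delta h_0 .
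\]
The right side exceeds the left side by $(s'-s)(\delta h_1-\delta h_0)$. So $h_1-h_0$ is nondecreasing, and
\begin{equation}\label{eq:incr}
|s\,\delta h_1+(1-s)\,\delta h_0|\le(s'-s)(\delta h_1-\delta h_0).
\end{equation}

\medskip\noindent\textbf{Step 2: Three proper pairs.} Fix $z\in\mathbb R$, and let sources $3,\dots,n$ always submit $0$. Let $f_t(s)$ be the reward of source $1$ when $T=t$ and source $2$ submits $0$. Let $f_t(s)+d_t(s)$ be this reward when source $2$ submits $z$. Truthfulness is optimal against both constant strategies, so $f$ and $f+d$ are proper.

Source $2$ may also submit $z$ when $\bD_2>0$, and $0$ otherwise. Let $a_t\triangleq\Pr(\bD_2>0\,|\,\theta=t)$, so that $0<a_0<a_1<1$. Since $\bD_1$ and $\bD_2$ are independent given $\theta$, the pair $(f_0+a_0d_0,\;f_1+a_1d_1)$ is proper too.

\medskip\noindent\textbf{Step 3: The functions $d_t$ are constant.} Let $W$ be the sum of $h_1-h_0$ over the three pairs. Set $U\triangleq s\,\delta d_1$ and $V\triangleq(1-s)\,\delta d_0$. By \eqref{eq:incr} and the triangle inequality,
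\[
|U+V|\le(s'-s)\,\delta W,\qquad|a_1U+a_0V|\le(s'-s)\,\delta W .
\]
Solving for $U$ and $V$ gives $|U|,|V|\le2(s'-s)\,\delta W/(a_1-a_0)$. So for $\eta\le s<s'\le1-\eta$ and $t\in\{0,1\}$,
\[
|\delta d_t|\le\frac{2(s'-s)\,\delta W}{\eta\,(a_1-a_0)} .
\]
Split $[s,s']$ into $k$ equal intervals, apply this bound to each, and add. The increments of $W$ telescope, so the bound on $|\delta d_t|$ improves by the factor $1/k$. Letting $k\to\infty$ gives $\delta d_t=0$. As $\eta>0$ is arbitrary, $d_0$ and $d_1$ are constant.

\medskip\noindent\textbf{Step 4: Fairness.} If source $1$ submits $0$, all its contributions are zero whatever source $2$ submits. Applying \ref{f2} in both directions gives $d_t(1/2)=0$. Hence $d_t\equiv0$.

Now let source $1$ submit $x$. When source $2$ submits $0$, every contribution of source $1$ equals $v(x,t)$. When source $2$ submits $z$, the contributions to coalitions containing $2$ all become $v(x+z,t)-v(z,t)$, and the others are unchanged. If these two numbers differed, \ref{f3} would give $d_t(s)\ne0$. So $v$ is additive.

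Finally, for an additive $v$, the expected value at $x$ is the average of the expected values at $x-1$ and $x+1$. So no submission is a unique maximizer, and $v$ is not strictly proper. In this model, both $\vpred$ and $\vpost$ equal the strictly proper score $v^\circ$. \qed

\section{Other Constraints}\label{app:other}

\begin{proof}[Proof of Prop.~\ref{prop:budget}]
We have $-1\le S\le0$. The value $v^B(D_i)$ and each bracket in \eqref{eq:amend} equal $B$ times a difference of two scores, so they lie in $[-B,B]$. The weights sum to $1$, so $|r_i|\le B$. If $T\sim P$, expanding the squares gives
\[
\E[S(P,T)-S(Q,T)]=\sum_{k\ge1}2^{-k}\big(P(E_k)-Q(E_k)\big)^2 .
\]
This is nonnegative. It vanishes only if $P$ and $Q$ agree on a generating algebra, in which case $P=Q$ and the two scores are equal. These are the only properties of the logarithmic score used in App.~\ref{app:amend}.
\end{proof}

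\begin{proof}[Proof of Prop.~\ref{prop:noval}]
The rewards are a fair semivalue of $\nu$, so \ref{f0}--\ref{f3} hold. For $i\notin C$, the terms $u_j$ with $j\in C$ cancel, and
\[
\nu(C\cup\{i\})-\nu(C)=u_i(D_i;D_{-i})-\log p_i(D_i|D_C).
\]
So $r_i$ is given by \eqref{eq:reward} with $u_i(D_i;D_{-i})$ in place of $u(D_i;T)$. Step 2 of App.~\ref{app:main} uses only that the estimator is unbiased and that $T$ is independent of $\bD_i$ given $\theta$. Both facts hold for $T=\bD_{-i}$, so $r_i$ is strictly truthful. For the same reasons, each integrable error $u_j(\bD_j;\bD_{-j})-\log p(\bD_j|\theta)$ has mean zero. On true data, this gives $\E[\nu(C)]=\E[v^\circ(\bD_C)]=\I(\theta;\bD_C)$, and hence $\E[r_i]=R_i$.
\end{proof}

\section{Limitations}\label{app:limits}

\begin{description}[leftmargin=1em,itemsep=2pt]
\item[Scope of protection and collusion.] Parts (a) and (b) of Prop.~\ref{prop:main} average over all data, including the source's own. Colluders may share strategies, randomness and rewards. We do not cover sources that exchange their true datasets before submitting or that use several identities.
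\item[Cost of estimability.] The estimator in Prop.~\ref{prop:est}(c) is an existence result. It may be expensive to compute and may have infinite variance.
\item[Separate guarantees.] We do not claim (\textbf{P}) or (\textbf{C}) for the mechanisms of Props.~\ref{prop:amend}, \ref{prop:budget} and~\ref{prop:noval}. The last of these still assumes \ref{a3}.
\item[Model assumptions.] Like \citet{sim2026}, we assume a trusted mediator, an agreed Bayesian model and risk-neutral sources, and realized rewards may be negative. Our results are theoretical and have not been tested in experiments.
\end{description}

\end{document}
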